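\documentclass[12pt,letterpaper]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ch}{\operatorname{ch}}

\begin{document}
\title{Exact Conditions for Size-independent Decentralized Stabilization of a Class of Discrete-time Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passivity yields decentralized controllers for discrete-time networks, but only under a bound on the coupling at every node. We determine the true limit for radial (tree) networks. We ask whether any decentralized controller, even a nonlinear, time-varying and centrally designed one, keeps the disturbance-to-state gain bounded as the network grows. The weights are symmetric with bounded sum at each node. The subsystems come from a finite catalogue of controllable scalar-output models with relative degree one and simple unstable zeros. If all unstable zeros are matched, meaning that the coupling input does not drive their modes, the answer is positive exactly when an explicit sum over paths is bounded. On every such network, an explicit linear controller, synthesized from neighbour data, a choice of root and one common parameter, has a gain polynomial in the optimal gain. For unmatched zeros, a second condition completes the characterization, provided that the family of networks contains its subnetworks and no matched zero lies outside the unit circle. Minimum-phase subsystems with vector outputs and asymmetric weights are also covered. The results give the exact coupling limit for a discrete-time model of radial DC microgrids.
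\end{abstract}

\section{Introduction}
Controllers that are both designed and operated locally are attractive for large networks, and passivity is a standard way to obtain them \cite{nahata}. In discrete time, the absence of feedthrough obstructs passivity. Aboudonia, Martinelli and Lygeros \cite{aml} overcome this with a virtual output and derive one semidefinite program per subsystem. Quadratic supply rates \cite{mal} and sequential designs \cite{agarwal,welikala} provide further sufficient conditions. When such a condition fails, one does not know whether to blame the certificate, the local synthesis or the decentralized architecture. Fixed modes \cite{wang} do not settle this, since they concern one finite network and give no margin independent of its size. Size-dependent limitations are known for particular architectures, such as vehicle strings \cite{seiler,farnam} and lattices with relative measurements \cite{tegling}.

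Here we give necessary and sufficient conditions for a class of radial networks. No regularity is imposed on the tree, on the placement of the subsystems or on the weights, apart from a bound on the total weight at each node. The subsystems are taken from a finite catalogue. The first two results assume symmetric weights and controllable scalar-output models with relative degree one and simple unstable zeros.

The first result applies when every unstable zero is matched. This includes minimum-phase subsystems and couplings that enter through the control channel. We attach to each network an explicit path sum $\Theta$. Every decentralized controller has a gain of order at least $\Theta^{1/2}$, and a local design rule achieves order $\Theta^4$ (Theorem~\ref{th1}). Thus the rule scales whenever any decentralized controller does. The second result allows unmatched unstable zeros, for families that contain their subnetworks. Two explicit conditions are then necessary, and they are sufficient if no matched zero lies outside the unit circle (Theorem~\ref{th2}). The third result treats minimum-phase subsystems of relative degree one with vector outputs and asymmetric weights (Theorem~\ref{th3}).

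Several ingredients have earlier sources. The lower bounds combine finite propagation speed, familiar from funnel causality \cite{bamieh}, with the entropy arguments behind data-rate theorems and nonlinear Bode integrals \cite{nair,martins}. The controller rests on elimination without fill-in on trees \cite{parter}. Its memory term resembles the one in the Ihara--Bass formula \cite{bass}, and reflections are also suppressed in wave-absorbing control \cite{martinec}. Circumventing zeros by periodic control goes back to \cite{kpt}. What is new, to our knowledge, is that lower and upper bounds of these kinds can be made to meet on arbitrary heterogeneous trees.

Section~\ref{s2} describes the model. Section~\ref{s3} proves the lower bounds, and Section~\ref{s4} constructs the controllers and proves the theorems. Section~\ref{s5} treats DC microgrids, and Section~\ref{s6} concludes.

\section{Problem Formulation}\label{s2}
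A network is a finite tree whose nodes carry the dynamics
\begin{equation}\label{dyn}
\begin{aligned}
x_i^+&=A_ix_i+B_iu_i+F_iv_i+w_i,\qquad y_i=C_ix_i,\qquad x_i(0)=0,\\
v_i&=\sum_{j\in\mathcal N_i}l_{ij}y_j-d_iy_i .
\end{aligned}
\end{equation}
Here $\mathcal N_i$ is the neighbour set and $w_i$ is a disturbance. An initial state is represented by $w(0)$. The weights satisfy $\sum_jl_{ij}\le d_i\le\bar d$ for a fixed but arbitrary $\bar d$. The choice $d_i=\sum_jl_{ij}$ gives the coupling of \cite{aml}. We write $v=-Ly$ and denote graph distance by $\delta_{ij}$.

Consider one model with $CB$ invertible, and let the rows of $E$ be a basis of the left kernel of $B$. Then $(Cx,Ex)$ are coordinates, and $EA=ZE+PC$ for unique matrices $Z$ and $P$. The eigenvalues of $Z$ are the \emph{zeros} of the model. A zero $z$ is \emph{unstable} if $|z|\ge1$. The following assumption holds throughout, except in Theorem~\ref{th3}.

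\begin{assumption}\label{ass}
On every edge $l_{ij}=l_{ji}>0$. The models belong to a fixed finite catalogue. In each model, $u_i$ and $y_i$ are scalar, $(A_i,B_i)$ is controllable, $C_iB_i\ne0$, $c_i:=C_iF_i\ne0$, and the unstable zeros are simple.
\end{assumption}

Each zero $z$ has a row vector $\omega\neq0$ and a scalar $p$ with $\omega B=0$ and $\omega A=z\omega+pC$. We choose them real for real zeros and conjugate for conjugate zeros. With $q=\omega F$,
\begin{equation}\label{mode}
\omega x^+=z\,\omega x+py+qv+\omega w .
\end{equation}
Controllability gives $p\ne0$. The zero is \emph{matched} if $q=0$ and \emph{unmatched} otherwise. All zeros are matched if $F$ is a multiple of $B$.

\begin{definition}
A decentralized controller is a collection of Borel maps $u_i(t)=k_{i,t}(x_i(0),\dots,x_i(t))$. Its gain is the least $\Gamma\in[1,\infty]$ such that $\|x\|_2\le\Gamma\|w\|_2$ for all $w\in\ell^2$, where the norms run over time and nodes. The infimum of the gains is $\Gamma_*$. A family of networks is scalably stabilizable if $\Gamma_*$ is bounded on it.
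\end{definition}

Note that each controller may be designed with full knowledge of its network. If $\Gamma<\infty$, then $w=0$ gives $x=0$, so each $k_{i,t}$ vanishes on the zero history. A subsystem therefore stays at rest until a disturbance or a neighbour's output reaches it, and motion spreads by at most one edge per step.

Two quantities will decide scalable stabilizability. Define
\begin{equation}\label{theta}
\mu_i=|c_i|\prod_z|z|,\qquad a_{ij}=l_{ij}\sqrt{\mu_i\mu_j},\qquad
\Theta=\max_i\sum_j\ \prod_{e\in\operatorname{path}(i,j)}a_e^2 ,
\end{equation}
where $z$ runs over the matched unstable zeros of subsystem $i$ and empty products equal one. If \emph{all} subsystems of a network share an unmatched unstable zero $z$, with scalars $p_i,q_i$, define also
\begin{equation}\label{psi}
K=L-\diag(p_i/q_i),\qquad \Psi_z=\max_i\sum_j|z|^{2\delta_{ij}}\,\big|[K^{-1}]_{ji}\big|^2,
\end{equation}
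with $\Psi_z=\infty$ if $K$ is singular.

A \emph{subnetwork} keeps a connected set of nodes, with the same $d_i$, and clamps the other outputs to zero. A family is \emph{closed} if it contains all subnetworks of its members. The letter $\kappa$ denotes positive constants that depend only on the catalogue and $\bar d$.

\section{Performance Limits}\label{s3}
We first show that no decentralized controller can prevent a disturbance from accumulating the factors $a_e$ along a path.

\begin{lemma}\label{lem1}
Every network satisfies $\Theta\le\kappa\Gamma_*^2$.
\end{lemma}
\begin{proof}
Fix a controller with $\Gamma<\infty$. Root the tree at any node $o$ and put $\delta_j=\delta_{oj}$. For each $j$, let the rows of $W_j$ be a real basis for the span of the vectors $\omega$ of its matched zeros with $|z|>1$. This matrix may be empty. By \eqref{mode}, $\theta_j=W_jx_j$ satisfies
\begin{equation}\label{mm}
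\theta_j^+=\hat Z_j\theta_j+\hat P_jy_j+W_jw_j,\qquad W_jF_j=0,\qquad |\det\hat Z_j|=\mu_j/|c_j| .
\end{equation}
Let the scalars $\xi(0),\dots,\xi(T-1)$ and the vectors $\alpha_j$ be independent and standard Gaussian. Apply $w_o(t)=F_o\xi(t)$ for $0\le t<T$. For every $j$, add $W_j^\dagger\alpha_j$ to $w_j(\delta_j)$, where $W_j^\dagger$ is a right inverse. Then
\begin{equation}\label{energy}
\mathbb E\|x\|_2^2\le\Gamma^2\big(T\|F_o\|^2+O(1)\big).
\end{equation}
All asymptotics refer to $T\to\infty$ with the network and the controller fixed.

By finite propagation speed, $x_j(t)=0$ for $t\le\delta_j$. Put $Y_j=(y_j(\delta_j+1),\dots,y_j(\delta_j+T))$. Let $\mathcal A_j^-$ collect the vectors $\alpha$ of the strict descendants of $j$, and let $\mathcal A_j=(\alpha_j,\mathcal A_j^-)$.

Suppose that $j$ has parent $i$. The controller is decentralized, so the subtree of $j$ is driven only by $y_i$ and $\mathcal A_j$. Hence each entry of $Y_j$ equals $c_jl_{ji}$ times the same entry of $Y_i$, plus a Borel function of $\mathcal A_j$ and the earlier entries of $Y_i$. For fixed $\mathcal A_j$, this triangular map is a bijection of $\mathbb R^T$. By Fubini's theorem, it multiplies Lebesgue measure by $|c_jl_{ji}|^T$. The same holds for $\xi\mapsto Y_o$, with factor $|c_o|^T$.

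It follows that each pair $(Y_j,\mathcal A_o)$ has a bounded density. It also has finite second moments, so its marginal and conditional differential entropies $h$ are finite. Put $H_j=h(Y_j\mid\mathcal A_j^-)$. Since $\mathcal A_j$ is part of $\mathcal A_i^-$,
\begin{equation}\label{ent1}
h(Y_j\mid\mathcal A_j)=h(Y_i\mid\mathcal A_j)+T\log|c_jl_{ji}|\ge H_i+T\log|c_jl_{ji}| .
\end{equation}
At the root, $h(Y_o\mid\mathcal A_o)=\frac T2\log(2\pi e\,c_o^2)$.

By \eqref{mm}, $\theta_j(\delta_j+T+1)$ equals $(\hat Z_j)^T\alpha_j$ plus a linear function of $Y_j$, where the superscript $T$ is a power. Its second moment is $O(T)$ by \eqref{energy}. The Gaussian maximum-entropy bound gives
\[
h(\alpha_j\mid Y_j,\mathcal A_j^-)\le O(\log T)-T\log|\det\hat Z_j| .
\]
As $\alpha_j$ is independent of $\mathcal A_j^-$, the chain rule yields
\begin{equation}\label{ent2}
H_j-h(Y_j\mid\mathcal A_j)=h(\alpha_j)-h(\alpha_j\mid Y_j,\mathcal A_j^-)\ge T\log\frac{\mu_j}{|c_j|}-O(\log T).
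\end{equation}
Adding \eqref{ent1} and \eqref{ent2} along the path from $o$ to $j$, and using the maximum-entropy bound again, gives
\[
\mathbb E\|Y_j\|^2\ge\frac T{2\pi e}\,e^{2H_j/T}\ge T\,(1-o(1))\,\mu_o\mu_j\prod_{e\in\operatorname{path}(o,j)}a_e^2 .
\]
Sum over $j$, compare with \eqref{energy}, divide by $T$ and let $T\to\infty$.
\end{proof}

Unmatched zeros do not appear in $\Theta$. They impose a limit of a different kind.

\begin{lemma}\label{lem2}
Whenever $\Psi_z$ is defined, $\Psi_z\le\kappa\Gamma_*^4$.
\end{lemma}
\begin{proof}
Fix a controller with $\Gamma<\infty$ and put $\theta_j=\omega_jx_j/q_j$. Let only $w(0)$ be nonzero. By \eqref{mode}, $\theta(t+1)=z\theta(t)-Ky(t)$ for $t\ge1$. A real $w(0)$ with $\|w_j(0)\|\le\kappa|\theta_j(1)|$ produces any prescribed $\theta(1)$, which must be real if $z$ is real.

Let $|z|>1$, and take for $\theta(1)$ the $i$th unit vector. Since $\theta(t)\to0$, the vector $\hat y=\sum_tz^{-t}y(t)$ satisfies $K\hat y=\theta(1)$. This holds for every $i$, so $K$ is invertible. As $y_j(t)=0$ for $t\le\delta_{ij}$, the Cauchy--Schwarz inequality gives $|z|^{2\delta_{ij}}|\hat y_j|^2\le\|y_j\|_2^2/(|z|^2-1)$. Summing over $j$ gives $\Psi_z\le\kappa\Gamma^2$.

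Let $|z|=1$. Let $s$ be the least singular value of $K$, and let $\psi$ be a unit row vector with $\|\psi K\|=s$, real if $z$ is real. Take $\theta(1)=\psi^*$, so that $\|y\|_2,\|\theta\|_2\le\kappa\Gamma$. Then
\[
|\psi\theta(t+1)|\ge1-s\kappa\Gamma\sqrt t\ge\tfrac12\qquad\text{for }0\le t\le(2s\kappa\Gamma)^{-2}.
\]
Summing squares gives $s>0$ and $\Psi_z\le s^{-2}\le16\kappa^4\Gamma^4$.
\end{proof}

\section{Control Synthesis}\label{s4}
Choose any root and let $\ch(i)$ be the set of children of $i$. Define $Q$ by $Q_{ji}=l_{ji}$ for $j\in\ch(i)$, with all other entries zero. Then $Q$ is nilpotent and $\|Q\|\le\bar d$. Each node has at most one parent, so $Q^\top DQ$ is diagonal for every diagonal $D$. A standard Lyapunov argument turns bounded path sums into geometric decay.

\begin{lemma}\label{lem3}
Let $R$ be a block matrix with $R_{ji}=0$ unless $j\in\ch(i)$. For $j$ in the subtree of $i$, let $R_{j\leftarrow i}$ be the product of the blocks along the path from $i$ to $j$, with $R_{i\leftarrow i}=I$. If $\|\sum_jR_{j\leftarrow i}^*R_{j\leftarrow i}\|\le\sigma$ for all $i$, then $\|R^k\|\le\sqrt\sigma\,(1-1/\sigma)^{k/2}$.
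\end{lemma}
\begin{proof}
The block columns of $R^k$ have disjoint supports. Hence $X=\sum_{k\ge0}(R^k)^*R^k$ is block diagonal, with the given sums as its blocks. Thus $I\le X\le\sigma I$ and $R^*XR=X-I\le(1-1/\sigma)X$. Iterating proves the claim.
\end{proof}

Each unstable zero will impose interpolation conditions at certain \emph{test points}. Let $\mathcal Z$ be the set of unstable zeros in the catalogue, and let $S$ be the unit delay on one-sided sequences. Transfer functions are written in the variable $\zeta$ and identified with causal operators. We use one of two settings.
\begin{enumerate}
\item[(I)] \emph{Time-invariant.} Put $U=I$ and $\mathcal T_z=\{z\}$.
\item[(II)] \emph{Periodic.} Fix an odd prime $N>|\mathcal Z|$ such that no ratio of elements of $\mathcal Z$ is a primitive $N$th root of unity. Let $\vartheta$ be such a root. Let $\Pi$ keep the samples at multiples of $N$ and erase the others. Put
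\[
\chi=\prod_{z\in\mathcal Z}(I-zS),\qquad U=I+N(\chi-I)\Pi,\qquad \mathcal T_z=\{\vartheta^jz:1\le j<N\}.
\]
\end{enumerate}
In (II), the choice of $N$ makes all test points distinct and nonreal. Moreover, $\Pi S^k\Pi=0$ for $1\le k<N$, so $(U-I)^2=0$. In both settings, $U$ and $U^{-1}=2I-U$ are real and bounded, and they differ from $I$ by strictly causal operators.

\begin{lemma}\label{lem4}
Let $z\in\mathcal Z$ and $r_0\in[\frac12,1)$. Let $f$ be analytic and bounded by $b$ on $|\zeta|\ge r_0$, and let $f$ vanish on $\mathcal T_z$. Then $Uf=(I-zS)X$ for a causal operator $X$ with $\|X\|\le\kappa b/(1-r_0)$.
\end{lemma}
\begin{proof}
For $\tau\in\mathcal T_z$, write $f=(1-\tau/\zeta)f_\tau$. The maximum principle gives $|f_\tau|\le b/(1-r_0)$, which settles (I). For (II), let $\Omega$ multiply the sample at time $t$ by $\vartheta^t$. Then $N\Pi=\sum_{j=0}^{N-1}\Omega^j$, so
\[
Uf=N\chi\Pi f-\sum_{j=1}^{N-1}\Omega^jf .
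\]
The first term has the left factor $I-zS$. Since $\Omega^jS=\vartheta^jS\Omega^j$, the choice $\tau=\vartheta^{-j}z$ gives $\Omega^jf=(I-zS)\Omega^jf_\tau$.
\end{proof}

The controller is an echo canceller. Each subsystem commits to answering its parent through a filter $m_i$. The parent can then predict the echo of its own output and subtract it. Put $m=\diag(m_i)$ and $e_i=\sum_{j\in\ch(i)}l_{ij}^2m_j$, so that $\diag(e_i)=Q^\top mQ$.

\begin{lemma}\label{lem5}
Let the $m_i=c_i/\zeta+O(\zeta^{-2})$ be real rational functions, analytic and bounded by $b$ on $|\zeta|\ge r_0$, where $r_0\in[\frac12,1)$. Suppose that every unstable zero $z$ of every subsystem $i$, with its scalars $p,q$, satisfies
\begin{equation}\label{interp}
\big(p-qd_i+qe_i(\tau)\big)m_i(\tau)+q=0\qquad\text{for all }\tau\in\mathcal T_z .
\end{equation}
Then there is a linear decentralized controller, time-invariant in (I) and $N$-periodic in (II), with
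\[
\Gamma\le\frac{\kappa_bJ^2}{1-r_0},\qquad J=\max_{|\zeta|=1}\big\|(I-m(\zeta)Q)^{-1}\big\| .
\]
Here $\kappa_b$ depends only on $b$, $\bar d$ and the catalogue. Controller $i$ is determined by its own model, $d_i$, $m_i$, $e_i$ and the setting.
\end{lemma}
\begin{proof}
Put $g_i=\sum_jl_{ij}y_j+C_iw_i/c_i$ and $\tilde w_i=w_i-F_iC_iw_i/c_i$. Then
\[
x_i^+=(A_i-d_iF_iC_i)x_i+B_iu_i+F_ig_i+\tilde w_i,\qquad C_i\tilde w_i=0 .
\]
At time $t$, controller $i$ can therefore recover $g_i$ and $\tilde w_i$ up to time $t-1$. Since $C_iB_i\neq0$, it can also assign $y_i(t+1)-c_ig_i(t)$ freely.

For each unstable zero of $i$, put $\varphi=p-qd_i+qe_i$. At its test points, $1/\varphi$ equals $1/p$ if $q=0$ and $-m_i/q$ otherwise, so it is bounded by $\kappa_b$. Lagrange interpolation gives a real row vector $n_i$ of polynomials in $1/\zeta$, divisible by $\zeta^{-2}$, with $n_i(\tau)=-\omega/\varphi(\tau)$ at all these points. It is bounded by $\kappa_b$ on $|\zeta|\ge\frac12$.

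For any signal, let a prime denote its image under $U^{-1}$. Controller $i$ enforces
\begin{equation}\label{law}
y_i'=m_i(g_i'-e_iy_i')+n_i\tilde w_i' .
\end{equation}
This is possible because $Um_iU^{-1}-c_iS$, $Um_ie_iU^{-1}$ and $Un_iU^{-1}$ all delay by at least two steps. Stacking \eqref{law} and using $\diag(e_i)=Q^\top mQ$ gives
\begin{equation}\label{fact}
(I-mQ^\top)(I-mQ)\,y'=\big(m_iC_iw_i'/c_i+n_i\tilde w_i'\big)_i .
\end{equation}
Both factors have stable inverses, since their Neumann series terminate. Also,
\[
(I-mQ^\top)^{-1}=I+m\big[(I-mQ)^{-1}\big]^\top Q^\top .
\]
Hence $y$, $g$ and the stacked signals $s_i=g_i'-e_iy_i'$ have norm at most $\kappa_bJ^2\|w\|_2$.

It remains to bound the coordinates $E_ix_i$. Their part associated with the zeros in $|z|<1$ is a stable system driven by $y_i$, $g_i$ and $\tilde w_i$. For an unstable zero, \eqref{mode} and \eqref{law} give
\[
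(I-zS)\,\omega x_i=SU\big[(\varphi m_i+q)s_i+(\varphi n_i+\omega)\tilde w_i'\big].
\]
Both filters in the bracket vanish on $\mathcal T_z$. Apply Lemma~\ref{lem4} and cancel $I-zS$, which commutes with $S$ and is injective on one-sided sequences. This gives $\|\omega x_i\|_2\le\kappa_b(\|s_i\|_2+\|w_i\|_2)/(1-r_0)$. Summing squares over the nodes completes the proof.
\end{proof}

Note that sensor and actuator noise can be absorbed into $w$, so these controllers do not rely on unstable cancellations.

For a matched zero, \eqref{interp} reads $m_i(\tau)=0$ and involves no other subsystem. With a common parameter $r\in[\frac12,1)$, this suggests the choice
\begin{equation}\label{rule}
m_i^0(\zeta)=\frac{c_i}\zeta\prod_\tau\frac{\zeta-\tau}{\zeta-r^2/\bar\tau},
\end{equation}
where $\tau$ runs over the test points of the matched unstable zeros of $i$. The \emph{local rule} is the controller \eqref{law} in setting (I) with $m_i=m_i^0$. Let $\bar n$ be the largest state dimension in the catalogue.

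\begin{theorem}\label{th1}
Let Assumption~\ref{ass} hold and let all unstable zeros be matched. Then the local rule has finite gain on every network. If $\bar\Theta\ge\Theta$ and $r^{-\bar n}=1+1/(4\bar\Theta)$, its gain $\Gamma_{\rm loc}$ satisfies
\[
\kappa^{-1}\Theta^{1/2}\le\Gamma_*\le\Gamma_{\rm loc}\le\kappa\bar\Theta^4 .
\]
If no zero lies on the unit circle, one may take $r=1$, and then $\Gamma_{\rm loc}\le\kappa\Theta^3$. In particular, a family of networks is scalably stabilizable if and only if $\Theta$ is bounded on it.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem1}. The filters \eqref{rule} satisfy \eqref{interp}, so Lemma~\ref{lem5} with $r_0=r$ gives finite gain.

Each factor of the product in \eqref{rule} has modulus $|\tau|/r$ on $|\zeta|=r$, and at most that modulus outside. Thus $|m_i^0|\le\kappa$ on $|\zeta|\ge r$, and $|m_i^0|\le\mu_ir^{-\bar n}$ on the unit circle. With $D=\diag(\mu_i)$, the matrix $m(\zeta)Q$ is therefore dominated entrywise by $r^{-\bar n}DQ$ on the unit circle. The nonzero entries of $D^{1/2}QD^{1/2}$ are the $a_{ij}$, so Lemma~\ref{lem3} gives
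\begin{equation}\label{dec}
\|(DQ)^k\|\le\kappa\,\bar\Theta^{1/2}(1-1/\bar\Theta)^{k/2}.
\end{equation}
Since $r^{-\bar n}(1-1/\bar\Theta)^{1/2}\le1-1/(4\bar\Theta)$, the Neumann series gives $J\le\kappa\bar\Theta^{3/2}$. Also $1/(1-r)\le\kappa\bar\Theta$, and Lemma~\ref{lem5} yields the upper bound.

If no zero lies on the unit circle, the filters with $r=1$ are analytic and bounded on $|\zeta|\ge r_0$ for some $r_0<1$ fixed by the catalogue. The same argument with $\bar\Theta=\Theta$ gives $\kappa\Theta^3$.
\end{proof}

Note that a child reveals only $c_i$ and its unstable zeros to its parent. For fixed $r$, attaching a new leaf changes no existing controller other than that of its parent. For subsystems $x_i^+=A_ix_i+u_i+c_iv_i+w_i$ with $y_i=x_i$, the rule is simply
\[
u_i(t)=-(A_i-c_id_i)\,x_i(t)-c_i\Big(\sum_{j\in\ch(i)}l_{ij}^2c_j\Big)x_i(t-1).
\]

For an unmatched zero, \eqref{interp} prescribes a nonzero value of $m_i$. We meet it with a stably invertible factor, and undo the accumulated factors once every $k$ levels of the tree. A real, stably invertible factor cannot take a negative value at a real test point while equalling one at infinity. Setting (II) removes this obstruction.

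\begin{theorem}\label{th2}
Let Assumption~\ref{ass} hold and consider a closed family of networks. If it is scalably stabilizable, then
\begin{enumerate}
\item[(a)] $\Theta$ is bounded on the family, and
\item[(b)] for each $z\in\mathcal Z$, $\Psi_z$ is bounded on the members for which it is defined.
\end{enumerate}
Conversely, if no model has a matched zero with $|z|>1$, then (a) and (b) imply that the family is scalably stabilizable by linear $N$-periodic controllers.
\end{theorem}
\begin{proof}
Necessity follows from Lemmas~\ref{lem1} and \ref{lem2}. For sufficiency, use setting (II). We construct $m_i=m_i^0f_i$ with $f_i(\infty)=1$. The parameters $r$, $k$ and $\varepsilon>0$ will be chosen in this order. Constants may depend on the bounds in (a) and (b), but never on the network.

\emph{Step 1: values at the test points.} Fix $z\in\mathcal Z$ and $\tau\in\mathcal T_z$. Call a node \emph{active} if it has $z$ as an unmatched zero. Define, from the leaves to the root,
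\begin{equation}\label{rec}
\nu_i=\begin{cases}
\big(d_i-p_i/q_i-\sum_{j\in\ch(i)}l_{ij}^2\nu_j\big)^{-1},& i\text{ active},\\
\varepsilon\,m_i^0(\tau),&\text{otherwise}.
\end{cases}
\end{equation}
We show that these numbers are well defined and uniformly bounded.

For active $i$, let $\mathcal C_i$ consist of the nodes reached from $i$ by descending through active nodes, including $i$. The subnetwork on $\mathcal C_i$ belongs to the family, so its matrix $K_i$ in \eqref{psi} is invertible. First take $\varepsilon=0$ and write $\nu^0=\diag(\nu_i^0)$. By induction, the bracket in \eqref{rec} is the Schur complement of $K_i$ onto node $i$. Hence it is nonzero, and $\nu_i^0=[K_i^{-1}]_{ii}$ is bounded by (b). With all matrices restricted to $\mathcal C_i$, \eqref{rec} gives
\begin{equation}\label{ldl}
K_i^{-1}=(I-\nu^0Q)^{-1}\nu^0(I-Q^\top\nu^0)^{-1}.
\end{equation}
In particular, $[K_i^{-1}]_{ji}$ is the product of the weights and of the values $\nu^0$ along the path from $i$ to $j$, endpoints included. By (b), the matrix $z\nu^0Q$ on the whole network satisfies Lemma~\ref{lem3} with $\sigma=1+|z|^2\bar d^2\sup\Psi_z$, an empty supremum being zero.

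By hypothesis $\mu_i=|c_i|$, so \eqref{dec} holds for $D=\diag(|c_i|)$. Thus there are $\kappa_1$ and $\beta<1$, independent of $r$, such that at every test point
\begin{equation}\label{both}
\|(DQ)^k\|\le\kappa_1\beta^k,\qquad \|(z\nu^0Q)^k\|\le\kappa_1\beta^k\qquad\text{for all }k .
\end{equation}
Since $|z|\ge1$, \eqref{ldl} and \eqref{both} bound $\|K_i^{-1}\|$ uniformly. Taking $\varepsilon>0$ amounts to perturbing each $K_i$ by a diagonal matrix of norm $O(\varepsilon)$. For small $\varepsilon$, \eqref{rec} is therefore well defined and $\nu_i=\nu_i^0+O(\varepsilon)$ uniformly.

Prescribe $f_i(\tau)=\nu_i/m_i^0(\tau)$ at active nodes, where $m_i^0(\tau)\neq0$, and $f_i(\tau)=\varepsilon$ at the other nodes. Then $m_i(\tau)=\nu_i$ for all $i$, so \eqref{interp} holds for unmatched zeros. For matched zeros it holds through the factor $m_i^0$. The prescribed values are conjugate symmetric. For fixed $r$ and $\varepsilon$ they lie in a compact subset of $\mathbb C\setminus\{0\}$, because \eqref{rec} also bounds $1/\nu_i$ at active nodes.

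\emph{Step 2: the filters.} By an \emph{interpolant} we mean the polynomial in $1/\zeta$ of least degree that equals one at infinity and takes given values at all test points.

Let $i$ be the root or a node whose depth is not a multiple of $k$. Take $\ell$th roots of its prescribed values, with arguments in $[-\pi/\ell,\pi/\ell]$. They can be chosen conjugate symmetric because no test point is real. For one large $\ell$, common to all networks, their interpolant is within $\frac12$ of one on $|\zeta|\ge\frac12$. Let $f_i$ be its $\ell$th power. Then $f_i$ is real, and $2^{-\ell}\le|f_i|\le2^\ell$ on $|\zeta|\ge\frac12$.

Let the depth of $j$ be a positive multiple of $k$, and let $\mathcal P_j$ consist of $j$ and its $k-1$ nearest ancestors. Let $G_j$ be the interpolant of the prescribed products $\prod_{i\in\mathcal P_j}f_i(\tau)$, and put
\[
f_j=G_j\Big/\prod_{i\in\mathcal P_j\setminus\{j\}}f_i .
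\]
All $f_i$ now have their prescribed values. For fixed $r,k,\varepsilon$, all $m_i$ are analytic and uniformly bounded on $|\zeta|\ge r$.

\emph{Step 3: the bound on $J$.} Let $|\zeta|=1$, and let $\bar m_i$ be the maximum of $|m_i^0|$ on the unit circle. Write $l_i$ for the weight between $i$ and its parent. Consider a column of $(m(\zeta)Q)^k$ indexed by a node whose depth is a multiple of $k$. Its entries are $G_j(\zeta)\prod_{i\in\mathcal P_j}l_im_i^0(\zeta)$, where $j$ runs over the descendants $k$ levels below. By Lagrange's formula, their moduli are at most
\begin{equation}\label{lag}
\kappa\prod_{i\in\mathcal P_j}l_i\bar m_i+\kappa\sum_\tau\prod_{i\in\mathcal P_j}l_i\bar m_i|f_i(\tau)| .
\end{equation}

All points $\tau$ in \eqref{rule} now lie on the unit circle. As $r\to1$, we therefore have $\bar m_i\to|c_i|$, and $|m_i^0(\tau)|\to|c_i|/|\tau|$ at each test point for which $i$ is active. Fix $\gamma>1$ with $\gamma\beta<1$. Choose $r$ so that $\bar m_i\le\gamma|c_i|$ for all $i$, and $\bar m_i\le\gamma|\tau||m_i^0(\tau)|$ for active $i$. Then, for every node and every $\tau\in\mathcal T_z$,
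\[
\bar m_i|f_i(\tau)|\le\gamma|z||\nu_i^0|+O(\varepsilon).
\]
By \eqref{both}, \eqref{lag} and $\|Q\|\le\bar d$, the column has norm at most $\kappa\kappa_1(\gamma\beta)^k+O(\varepsilon)$, where the last constant may depend on $r$ and $k$. Choose $k$, and then $\varepsilon$, to make this at most $\frac12$.

Every descending path consists of such blocks of $k$ edges and at most $2k$ further edges. The columns of each power of $mQ$ have disjoint supports. Hence $\|(m(\zeta)Q)^t\|\le\kappa_2\,2^{-t/k}$ for all $t$, with $\kappa_2$ independent of the network. So $J$ is uniformly bounded, and Lemma~\ref{lem5} completes the proof.
\end{proof}

Note that the two kinds of zeros act very differently. A matched zero multiplies every path through its node by $|z|$. If no two neighbours share an unmatched zero, then (b) only asks that $|d_i-p_i/q_i|$ stay bounded away from zero, however large $|z|$ is.

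Finally, we consider vector outputs and direction-dependent weights. Put $H_{ij}=l_{ij}C_iF_i$. Let $\Phi_{ij}$ be the ordered product of these matrices along the path from $j$ to $i$, with $\Phi_{ii}=I$. Define
\[
\Theta_{\rm v}=\max_i\max\Big\{\Big\|\sum_j\Phi_{ji}^\top\Phi_{ji}\Big\|,\ \Big\|\sum_j\Phi_{ij}\Phi_{ij}^\top\Big\|\Big\}.
\]

\begin{theorem}\label{th3}
Let the models belong to a finite catalogue, with inputs and outputs of a common dimension, $C_iB_i$ invertible and all zeros in $|z|<1$. Let the weights on the tree satisfy $l_{ij}\ge0$ and $\sum_jl_{ji}\le\bar d$, without symmetry. Then the gain $\Gamma_{\rm loc}$ of the controller
\[
C_iB_iu_i(t)=-C_i(A_i-d_iF_iC_i)x_i(t)-\sum_{j\in\ch(i)}H_{ij}H_{ji}\,y_i(t-1)
\]
satisfies $\kappa^{-1}\Theta_{\rm v}^{1/2}\le\Gamma_*\le\Gamma_{\rm loc}\le\kappa\Theta_{\rm v}^3$. A family of such networks is scalably stabilizable if and only if $\Theta_{\rm v}$ is bounded on it.
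\end{theorem}
\begin{proof}
Let $H_\downarrow$ contain the parent-to-child blocks $H_{ij}$, and let $H_\uparrow$ contain the child-to-parent blocks. With $C=\diag(C_i)$, the closed loop satisfies $(I-SH_\uparrow)(I-SH_\downarrow)y=SCw$. Lemma~\ref{lem3}, applied to $H_\downarrow$ and $H_\uparrow^\top$, bounds the inverse of each factor by $2\Theta_{\rm v}^{3/2}$. The coordinates $E_ix_i$ form stable systems driven by $y_i$, $v_i$ and $w_i$. This proves the upper bound.

For the lower bound, fix a controller with $\Gamma<\infty$, a node $i$ and a unit vector $\xi$. Below, each $w_j$ is the least-norm vector with the stated value of $C_jw_j$. Apply first the single impulse $C_iw_i(0)=\xi$. By finite propagation speed, $y_j(\delta_{ij}+1)=\Phi_{ji}\xi$. Hence $\sum_j\|\Phi_{ji}\xi\|^2\le\kappa\Gamma^2$.

Next let $T=\max_j\delta_{ij}$ and apply $C_jw_j(T-\delta_{ij})=\Phi_{ij}^\top\xi$ for all $j$. Then $x_j(t)=0$ for $t\le T-\delta_{ij}$. Induction towards $i$ gives $y_i(T+1)=X\xi$, where $X=\sum_j\Phi_{ij}\Phi_{ij}^\top$. Since $\|w\|_2^2\le\kappa\,\xi^\top X\xi$, taking for $\xi$ a leading eigenvector of $X$ gives $\|X\|\le\kappa\Gamma^2$.
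\end{proof}

\section{Microgrid Results}\label{s5}
We apply Theorem~\ref{th1} to the converter units of \cite{aml}. The state consists of the output voltage $y$, the filter current and an integrator with derivative $\alpha y$, where $\alpha\neq0$. Let $R^f,L^f,C^f>0$ be the filter parameters. The design model of \cite{aml} holds $u$ and $v$ constant over each sampling period $T_s$. In terms of the continuous-time matrices,
\[
x^+-x=\Upsilon(A_cx+B_cu+F_cv),\qquad \Upsilon=\int_0^{T_s}e^{A_ct}\,dt .
\]
The statements below concern this model rather than the exactly sampled circuit.

For small $T_s$, the model is controllable, $CB\ne0$ and $c=T_s/C^f+O(T_s^2)$. The third row $\omega$ of $\Upsilon^{-1}$ satisfies $\omega x^+=\omega x+\alpha y$, so the integrator contributes a matched zero at one. The other zero is the sampling zero of the second-order filter. It equals $-1+R^fT_s/(3L^f)+O(T_s^2)$ and lies inside the unit circle. Theorem~\ref{th1} therefore applies to any finite catalogue of units once $T_s$ is small enough. For line resistances $R_{ij}$, a family of radial microgrids is scalably stabilizable exactly when $\Theta$ is bounded, with
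\[
a_{ij}=\frac{\sqrt{c_ic_j}}{R_{ij}}\approx\frac{T_s}{R_{ij}\sqrt{C_i^fC_j^f}} .
\]

For comparison, the certificate of \cite{aml} requires a positive definite quadratic storage function $V$ with $V(x^+)-V(x)\le v(y+D_iv)$ and $D_i\le1/(2d_i)$. Taking $x=0$ and $v=1$ gives $V(F_i)\le D_i$. Taking $x=tF_i$ and $v=1$ gives $t^2V(F_i)+tc_i+D_i\ge0$ for all $t$. Hence $c_i\le2D_i$, and the certificate needs $c_id_i\le1$ at every node.

Table~\ref{tab} compares the two conditions for identical units with $d_i=\sum_jl_{ij}$. The exact conditions follow by summing the series in \eqref{theta}. Passivity limits the sum of the couplings at each node, whereas the true limit concerns their products along paths. A strong line can therefore be offset by a weak one, and the gap between the two conditions is unbounded.

\begin{table}[ht]
\centering
\caption{Coupling limits for identical units, with $a_{ij}=c/R_{ij}$.}\label{tab}
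\begin{tabular}{|l|c|c|}
\hline
Family & Passivity needs & Exact condition\\
\hline
Trees of degree at most $\Delta\ge2$, all $a_{ij}=a$ & $a\le1/\Delta$ & $a<1/\sqrt{\Delta-1}$\\
\hline
Chains alternating $a_1$ and $a_2$ & $a_1+a_2\le1$ & $a_1a_2<1$\\
\hline
Trees of bounded diameter with $d_i\le\bar d$ & $c\bar d\le1$ & any $\bar d$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{s6}
For the radial networks of Theorems~\ref{th1}--\ref{th3}, size-independent decentralized stabilizability is decided by explicit sums over paths, and nonlinear control does not move the limit. In the matched and minimum-phase cases, a time-invariant design from neighbour data already reaches it. Three cases remain open: graphs with cycles, families with unmatched unstable zeros that are not closed, and catalogues that combine such zeros with matched zeros outside the unit circle. In the last case, the conditions of Theorem~\ref{th2} are shown only to be necessary.

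\end{document}
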